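# When Interference Structure Helps a Relay Channel: Capacity Results for High-Rate Interferers and the Cost of Causal Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete memoryless relay channel with orthogonal components is considered, in which the interference is one codeword of a random codebook of rate $R_I$ and is known in advance only to the source. Bakanoğlu, Erkip, Simeone and Shamai gave achievable rates for this model. Here the capacity is determined in two regimes, in terms of the capacity $C_U$ under i.i.d. interference. If $R_I$ exceeds the capacity of the source-relay link, the capacity is the larger of $C_U$ and a single-letter rate at which the destination decodes the interferer. For multihop channels in which $R_I$ is too large for the destination to decode, the answer depends on the relay's timing. If the relay hears the whole block before transmitting, it is optimal either to ignore the structure or to share the interference digitally. If the relay is causal, digital sharing is replaced by a new two-phase scheme. In general only a multiletter expression is given for $C_U$. For the binary symmetric multihop channel with uniform interference, the capacities are in closed form, and are found for every $R_I$ when the first hop has at least twice the capacity of the second. On this channel the causal capacity can be an arbitrarily small fraction of the digital sharing rate. It can also be an arbitrarily large multiple of the best rate obtained by ignoring the structure or decoding the interferer at the destination.

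## I. Introduction

Interference caused by another user is a codeword, so a transmitter that knows it can name it with $R_I$ bits per channel use. This is valuable when the transmitter depends on a relay that does not know the interference. Bakanoğlu, Erkip, Simeone and Shamai [1] identified two uses for the structure. The source can send the interferer's message to the relay, which then precodes against it; this is their Scheme (D,U). Alternatively, the source and the relay can help the destination decode the interferer, as in their Schemes (C,S,1) and (C,S,2).

This paper asks how far those rates can be improved. A converse faces two obstacles. All three nodes may tailor their codes to the interferer's codebook, so the structure might help even if nobody decodes the interferer. Moreover, we know of no general single-letter capacity formula even for i.i.d. interference. We address both obstacles by converting codes for structured interference into codes for i.i.d. interference.

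### A. Related Work

Gel'fand and Pinsker (GP) [2] found the capacity of a channel whose i.i.d. state is known to the encoder. Steinberg [3] added a rate-limited state description at the decoder. The interference-free relay channel with orthogonal components was solved in [4]. For i.i.d. state known only at the source, Zaidi *et al.* [5] gave upper and lower bounds. They also introduced the idea, used throughout this paper, of describing to the relay the input it should send. Song and Devroye [6] came within half a bit of capacity on the real Gaussian two-hop channel.

Coding against an interferer's codebook was proposed by Marić, Liu and Goldsmith [7] and developed in [8] and [1]. Liu *et al.* [9] solved a single-hop problem in which the interferer's codebook can be designed. Bandemer, El Gamal and Kim [10] showed that, when all codebooks are random, a receiver need only decode interference or treat it as noise. The effect of relay look-ahead on capacity was studied in [11].

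The explicit capacity results of [1] are Gaussian cases in which the cut-set bound is met. We know of no earlier converse for the structured model that charges the source-relay link for informing the relay.

### B. Contributions and Organization

Section II defines the model, with a *causal* relay and with a *block* relay that hears the whole block first. Section III gives achievable rates, including a scheme in which the relay identifies the interferer's message from the inputs it is told to send.

Section IV gives matching converses in two regimes: when $R_I$ exceeds the source-relay capacity and, for multihop channels, when $R_I$ exceeds what the destination can decode. Sections V and VI evaluate the results for a binary channel and extend them to all $R_I$ when its first hop is strong. They show that the rate of Scheme (D,U) is in general not achievable with a causal relay. The converses are proved in the appendices.

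## II. System Model

We use the discrete memoryless model of [1]. We write $S$ for the interference, $Y$ for the destination's output, and $X=(X_{SD},X_R)$ for the inputs that the source and the relay send toward the destination. The channel to the destination is $P_{Y|XS}$. The source-relay link is $P_{Y_R|X_{SR}}$, with capacity $C_{SR}>0$. As in the Gaussian and multihop models of [1], we take this link to be unaffected by $X_R$. The channel is *multihop* if $X_{SD}$ is absent, so that $X=X_R$. Alphabets are finite, logarithms are binary, and rounding to integers is omitted.

The interferer's codebook $B=(s^n(1),\dots,s^n(L))$ has $L=2^{nR_I}$ words, with $R_I>0$. Its entries are i.i.d. according to a pmf $P_S$ of full support. The interference is $S^n=s^n(M)$, and the source's message is $W\in\{1,\dots,2^{nR}\}$. Both $M$ and $W$ are uniform, and $B,M,W$ are independent.

The source knows $(W,M)$. All encoding and decoding maps may depend on $B$. A rate is achievable if the probability of decoding $W$ incorrectly, averaged over $B$, tends to zero. As in [1], a code spans one interferer codeword.

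A *causal relay* chooses $X_{R,i}$ from $Y_R^{i-1}$. A *block relay* chooses $X_R^n$ from $Y_R^n$. The corresponding capacities are $C_c\le C_b$.

*Remark 2.1:* Reference [1] refers to the standard definitions, under which a relay is causal. Its Scheme (D,U) lets the relay precode against the entire interferer codeword. This presupposes that the source-relay link runs one block ahead, which is what the block relay models. We therefore treat both timings.

We also define
$$C_D=\max_{P_{X|S}}I(XS;Y),\qquad C_{GP}=\max_{P_{UX|S}}\,[I(U;Y)-I(U;S)].$$
By Fano's inequality, the destination can decode both $W$ and $M$ only if $R+R_I\le C_D$.

## III. Achievable Rates

Our causal schemes use $b+1$ sub-blocks of equal length. In each sub-block the link delivers, at a rate below $C_{SR}$, the bits that the relay needs in the next one. The destination ignores the first sub-block. This scales $R$ and $R_I$ by $1+1/b$. Since all rate conditions below are strict, we take $b$ large and omit this factor.

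### A. Ignoring the Structure

For $\rho\ge0$ let
$$f(\rho)=\sup\Big\{\tfrac1k I(V;Y^k):\ I(X_R^k;VS^k)\le k\rho\Big\},\qquad C_U=f(C_{SR}).$$
The supremum is over $k$, over finite-valued $V$ independent of an i.i.d. sequence $S^k$, and over $P_{X^k|VS^k}$. This is the input description scheme of [5] applied to blocks.

**Proposition 3.1.** *The function $f$ is nondecreasing and concave. Under i.i.d. interference the capacity is $C_U$ for both timings, and $C_c\ge C_U$ for every $R_I$. Moreover, if $(G,V)$ is independent of an i.i.d. $S^k$ and $\Delta\ge0$, then*
$$I(X_R^k;VS^k|G)\le kC_{SR}+\Delta\ \Longrightarrow\ I(V;Y^k|G)\le kC_U+\Delta C_U/C_{SR}.\tag{1}$$

*Proof:* Concatenating independent blocks gives concavity. For the converse under i.i.d. interference, take $V=W$ and use Fano's inequality and $I(X_R^n;WS^n)\le I(Y_R^n;X_{SR}^n)\le nC_{SR}$.

For achievability, treat $k$-blocks as letters. Draw message words from $P_V$. Draw a list of relay words from $P_{X_R^k}$, at a rate just above $I(X_R^k;VS^k)$. By the covering lemma [12], the source finds a relay word jointly typical with the message word and the interference. It sends that word's index to the relay and generates $X_{SD}$ from its conditional law. The destination can then decode at any rate below $I(V;Y^k)$.

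One such code per sub-block approaches $f(\rho)$ for every $\rho<C_{SR}$, and $f$ is continuous at $C_{SR}$. Averaged over $B$, the word $s^n(M)$ is i.i.d., so the same code works for every $R_I$.

To obtain (1), apply the definition of $f$ for each value of $G$. Then use Jensen's inequality and $f(C_{SR}+x)\le(1+x/C_{SR})C_U$. $\square$

### B. Decoding the Interferer at the Destination

**Proposition 3.2.** *For every $R_I$, $C_c\ge R_S$, where*
$$R_S=\max_{P_{X|S}:\ I(X_R;S)\le C_{SR}}\ \min\left\{\begin{array}{l}I(X;Y|S),\\ C_{SR}-I(X_R;S)+I(X_{SD};Y|X_RS),\\ I(XS;Y)-R_I,\\ C_{SR}+I(X_{SD}S;Y|X_R)-R_I.\end{array}\right.\tag{2}$$

*Proof:* By mixing $P_{X|S}$ with a law that does not depend on $S$, we may assume $I(X_R;S)<\rho<C_{SR}$. Draw $2^{k\rho}$ words $x_R^k(j)$ i.i.d. from $P_{X_R}$. Let $J$ be uniform, and generate $(S^k,X_{SD}^k,Y^k)$ memorylessly from $x_R^k(J)$ according to $P_{SX_{SD}Y|X_R}$.

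With probability tending to one as $k\to\infty$, the list has three properties:

- The empirical law of its entries tends to $P_{X_R}$.
- The law of $S^k$ is within $o(1)$ of $P_S^k$ in total variation, by soft covering [13].
- $I(J;Y^k)\ge k\min\{\rho,I(X_R;Y)\}-o(k)$ and $I(J;S^kY^k)\ge k\min\{\rho,I(X_R;SY)\}-o(k)$.

For the last property, split the list into sublists of rate just below the minimum, condition on the sublist, and apply the channel coding theorem.

Fix such a list. Since $I(J;S^k)\le kI(X_R;S)+o(k)$, the chain rule gives
$$\tfrac1kI(X^k;Y^k|S^k)\ge\min\{\rho-I(X_R;S),\,I(X_R;Y|S)\}+I(X_{SD};Y|X_RS)-o(1),$$
$$\tfrac1kI(X^kS^k;Y^k)\ge\min\{\rho,\,I(X_R;Y)\}+I(X_{SD}S;Y|X_R)-o(1).$$
Keep $P_{X^k|S^k}$ and make $S^k$ exactly i.i.d. This changes both left sides by $o(1)$.

Now use superposition coding over $k$-blocks, with the interferer's codewords as cloud centers, as in [7]. Joint decoding succeeds if $kR<I(X^k;Y^k|S^k)$ and $k(R+R_I)<I(X^kS^k;Y^k)$. Every relay $k$-block belongs to the list, so link rate $\rho$ suffices. Let $k\to\infty$ and $\rho\to C_{SR}$. $\square$

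### C. Decoding the Interferer at the Relay

We now consider multihop channels, for which $C_U\le\min\{C_{SR},C_{GP}\}$. Scheme (D,U) of [1] sends $(W,M)$ to the relay, which applies GP coding. With a block relay it achieves
$$R_{(D,U)}=\min\{C_{GP},\,(C_{SR}-R_I)^+\}.$$

A causal relay must start transmitting before it can know $M$. Our scheme uses Steinberg's theorem [3]: if the encoder knows an i.i.d. state noncausally and the decoder receives a rate-$r$ function of the state sequence, the capacity is
$$F(r)=\sup_{P_{U_0UX|S}}\big\{I(U;Y|U_0)-I(U;S|U_0):\ I(U_0;S)-I(U_0;Y)\le r\big\}.$$
The function $F$ is bounded and nondecreasing. It is concave because a time-sharing variable can be included in $U_0$. The chain rule gives $C_{GP}\le F(r)\le C_{GP}+r$. Hence $F(0)=C_{GP}$, and the slope of $F$ is at most one.

When $C_U<C_{SR}$, put
$$\tau^*=\frac{R_I}{C_{SR}-C_U},\qquad r(\tau)=\frac{R_I-\tau(C_{SR}-C_U)}{1-\tau}.$$

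**Proposition 3.3.** *For a multihop channel with $R_I<C_{SR}-C_U$, $C_c\ge R_T$, where*
$$R_T=\max_{R_I/C_{SR}\le\tau\le\tau^*}\Big[\tau C_{SR}-R_I+(1-\tau)\min\{C_{SR},F(r(\tau))\}\Big].\tag{3}$$

*Proof:* If $C_U=0$, concavity gives $f\equiv0$. Then $C_{GP}=f(\log|\mathcal X|)=0$ and $R_T=0$.

Otherwise, by continuity, take $\tau$ rational and interior. Set $r_2=(1-\tau)r(\tau)$, which lies in $(0,\tau C_U)$. Choose $R_0<C_U$ with $\tau R_0>r_2$. Then choose $\rho<C_{SR}$ so close to $C_{SR}$ that $R_0<f(\rho)$ and $\rho-R_0>C_{SR}-C_U$. It follows that
$$R_I<r_2+\tau(\rho-R_0).\tag{4}$$

We use a splitting device. A random variable with at most $T$ values can be refined, using independent randomness, to one with at most $2T$ values, each of probability at most $1/T$. To do so, split a value of probability $\pi$ into $\lceil\pi T\rceil$ equally likely parts.

*Second phase.* This phase occupies the last $(1-\tau)n$ channel uses, and we show below that the relay knows $M$ by then. In each sub-block the link delivers fresh message bits at a rate just below $\min\{C_{SR},F(r(\tau))\}$. The relay sends them with Steinberg's code.

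Let $Z(m)$ collect the state descriptions that the destination needs for these sub-blocks when $M=m$. Refine it with $T=2^{nr_2}$. Apart from the splitting randomness, $Z(m)$ depends only on the second-phase part of $s^n(m)$.

*First phase.* In each sub-block, of length $k$, use a deterministic code from Proposition 3.1 with message rate $R_0$ and $2^{k\rho}$ relay words. Refine the index of the relay word with $T=2^{k\rho}$, under a uniform message and i.i.d. interference.

Let $J(v,m)$ be the sequence of refined indices when the first-phase messages are $v$ and $M=m$. The source sends $J(v,M)$ over the link, with $v=(W_1,Z(M))$. Here $W_1$ consists of $n(\tau R_0-r_2)-1$ message bits. All splitting randomness is drawn independently for each $m$, each $v$ and each sub-block, and is part of the code.

*Decoding.* After receiving the last first-phase index, the relay looks for an $m$ such that $J((w_1,Z(m)),m)$ equals the received sequence $j$ for some $w_1$. For $m\ne M$, the variables $Z(m)$ and $J(\cdot,m)$ are independent of each other and of the transmitted sequence. The probability that $m$ passes the test is therefore at most
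$$2^{-nr_2}\sum_v\Pr\{J(v,m)=j\}\le2^{-nr_2}\,2^{n\tau R_0}\,2^{-n\tau\rho}.$$
By (4) and the union bound, the relay finds $M$.

The pair $v$ is independent of the first-phase interference, and its law is at most twice the uniform law. The destination therefore decodes $v$, and uses $Z(M)$ to decode the second phase. As $R_0\to C_U$, the rate of $W_1$ tends to $\tau C_U-r_2=\tau C_{SR}-R_I$. $\square$

*Remark 3.1:* No link bits are reserved for $M$. The input descriptions have rate close to $C_{SR}$ but deliver only $C_U$ to the destination, and the excess identifies the interferer's codeword. For $\tau<\tau^*$ the relay learns $M$ sooner, because part of the first phase carries information about later interference in place of message bits.

## IV. On the Optimality of the Schemes

We first consider an interferer whose message cannot be conveyed over the source-relay link.

**Proposition 4.1.** *If $R_I>C_{SR}$, then*
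$$C_c=C_b=\max\{C_U,R_S\}.$$

*Proof:* Achievability follows from Propositions 3.1 and 3.2. The converse is in Appendix B. $\square$

Next we consider an interferer that the destination cannot decode.

**Proposition 4.2.** *Consider a multihop channel with $R_I>C_D$. If $R_I\ge C_{SR}-C_U$, then $C_c=C_b=C_U$. Otherwise,*
$$C_b=R_{(D,U)}\qquad\text{and}\qquad C_c=R_T.$$

*Proof:* Achievability follows from Section III. The converse is in Appendix C. $\square$

*Remark 4.1:* Together, the propositions cover every multihop channel with $R_I>\min\{C_{SR},C_D\}$. In this range $C_b=\max\{C_U,R_S,R_{(D,U)}\}$. For either timing, any gain over $C_U$ can be obtained by having one node decode the interferer completely.

*Remark 4.2:* The converses follow the principle of Occam's razor in learning theory [14]: a rule whose description is much shorter than the sample behaves on fresh data as it does on the sample. Here the sample is the codebook $B$. If $R_I>C_{SR}$, the relay's list of words has a short description. If $R_I>C_D$, the destination's decoder has a short approximate description.

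## V. The Binary Symmetric Multihop Channel

Let $S$ be a uniform bit. Let $Y$ be the output of a binary symmetric channel with input $X\oplus S$ and crossover probability $p\in(0,\frac12)$. Write $h$ for binary entropy and $d*p=d(1-p)+p(1-d)$. Put
$$C_0=1-h(p),\qquad C_{SR}=1-h(d),\quad d\in(0,\tfrac12).$$

**Proposition 5.1.** *For this channel, $C_U=1-h(d*p)$.*

*(i) If $C_{SR}\le C_0$ and $R_I>C_{SR}$, then $C_c=C_b=\max\{C_U,\min(C_{SR},C_0-R_I)\}$.*

*(ii) Suppose that $C_{SR}>C_0$, and that $R_I>C_0$ or $C_{SR}\ge2C_0$. Then*
$$C_b=\max\{C_U,\ \min(C_0,C_{SR}-R_I)\},\tag{5}$$
$$C_c=C_U+\Big(1-\frac{R_I}{C_{SR}-C_U}\Big)^+(C_0-C_U).\tag{6}$$

*Proof:* Mrs. Gerber's lemma [15] states that a length-$k$ input of entropy at least $k\theta$ gives an output of entropy at least $kh(p*h^{-1}(\theta))$. The same holds for conditional entropies. In the definition of $f$,
$$H(X^k\oplus S^k|V)\ge H(S^k|X^kV)\ge k(1-\rho).$$
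Hence $f(\rho)\le1-h(p*h^{-1}(1-\rho))$ for $0\le\rho\le1$. Equality is attained with $k=1$, a uniform bit $V$, and $X$ equal to $V\oplus S$ flipped with probability $h^{-1}(1-\rho)$.

Also $C_D=C_{GP}=C_0$ and $F\equiv C_0$. In (2), a uniform $X$ independent of $S$ is optimal and gives $R_S=\min\{C_{SR},C_0-R_I\}$. If $C_{SR}>C_0$, the maximum in (3) is at $\tau^*$ and equals $\tau^*C_U+(1-\tau^*)C_0$.

Sections III and IV now give all the claims except the converse for $C_{SR}\ge2C_0$ with arbitrary $R_I$. That converse is proved in Appendix D. $\square$

In case (ii), $C_c<R_{(D,U)}$ whenever $R_I<C_{SR}-C_U$. The next result shows that neither this loss nor the gain of the two-phase scheme is bounded by a constant factor.

**Proposition 5.2.** *Fix $d$ and let $p\to\frac12$.*

*(i) If $R_I=C_{SR}-C_0$, then $C_c/R_{(D,U)}\to(1-2d)^2$.*

*(ii) If $R_I=C_{SR}/2$, then eventually the destination cannot decode the interferer, and*
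$$\frac{C_c}{C_U}\to\frac12+\frac1{2(1-2d)^2}.$$

*As $d\to\frac12$, these limits tend to $0$ and $\infty$, respectively.*

*Proof:* As $p\to\frac12$ we have $C_0\to0$, so (6) applies. Expanding $h$ at $\frac12$ gives $C_U/C_0\to(1-2d)^2$. In (i), $R_{(D,U)}=C_0$ and $C_c=C_U+(C_0-C_U)^2/(C_{SR}-C_U)$. In (ii), eventually $R_I>C_D$, and $\tau^*\to\frac12$. $\square$

*Remark 5.1:* For the Gaussian model, [1, Sec. IV] states that Scheme (D,U) attains the interference-free capacity once $C_{SR}$ is at least $R_I$ plus the second-hop capacity. The binary analogue is true for a block relay and false for a causal relay.

## VI. Numerical Results

Take $p=1/4$ and $C_{SR}=1/2$. Then $C_0\approx0.189$ and $C_U\approx0.113$, so (5) and (6) hold for every $R_I$. The interference-free cut-set bound is $0.189$ throughout.

| $R_I$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.35 | 0.40 |
|---|---|---|---|---|---|---|
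| $\max\{C_U,R_S\}$ | 0.139 | 0.113 | 0.113 | 0.113 | 0.113 | 0.113 |
| Causal capacity $C_c$ | 0.179 | 0.169 | 0.149 | 0.130 | 0.120 | 0.113 |
| Block capacity $C_b$ | 0.189 | 0.189 | 0.189 | 0.189 | 0.150 | 0.113 |

A block relay loses nothing until $R_I\approx0.311$, whereas a causal relay loses rate linearly from $R_I=0$. For both timings, the structure stops helping at $R_I=C_{SR}-C_U\approx0.387$.

## VII. Conclusion

The largest possible gain from a random interferer's codebook has been determined, relative to the i.i.d. capacity, for $R_I>C_{SR}$ and for multihop channels with $R_I>C_D$. In the second regime, digital interference sharing attains the whole gain when the relay works one block behind the source. A causal relay attains its capacity by learning the interferer's message while it transmits.

Outside these regimes we have matched the bounds only for the binary channel with $C_{SR}\ge2C_0$. Gaussian channels, codes spanning several interferer codewords, and a general single-letter formula for $C_U$ are not treated here.

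## Appendix A: Preliminaries for the Converses

Fix an achievable rate $R>0$ and a small $\delta>0$. Asymptotic notation refers to $n\to\infty$, and constants in $O(\delta)$ depend only on the channel.

**Lemma 1.** *There are deterministic maps $(w,m)\mapsto x^n(w,m)$ and decoding sets $\mathcal D_w$, depending on $B$, with vanishing error probability and the following properties. For every $B$, at most $2^{n(C_{SR}+\delta)}$ relay words occur. For a causal relay, at most $2^{tC_{SR}+n\delta}$ prefixes $x_R^t$ occur, for every $t\le n$.*

*Proof:* By the reverse Shannon theorem [16], $k$ uses of the link can be simulated with shared randomness and $k(C_{SR}+\delta/2)$ noiseless bits. The total variation error vanishes uniformly over inputs. Apply this to $b$ sub-blocks of length $n/b$. Fix all shared and private randomness at a value that does not increase the average error. A causal relay's prefix of length $t$ is then determined by at most $(t+n/b)(C_{SR}+\delta/2)$ bits. Take $b$ large. $\square$

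We work with these codes and write $\Pr$ for their probability law. Choose $\epsilon_n\to0$ such that the average error is at most $\epsilon_n^2$. Call $(B,w,m)$ *good* if its conditional error probability is at most $\epsilon_n$ and the type of $s^n(m)$ is within $n^{-1/4}$ of $P_S$. Good triples have probability tending to one.

A *class* is a set $\mathcal E$ of good triples on which $(x^n,s^n)$ has a fixed joint type $P_n$, and which satisfies $\Pr(\mathcal E)\ge n^{-O(1)}$. Conditioning on $\mathcal E$ leaves the channel unchanged and keeps the error probability at most $\epsilon_n$. It multiplies the probabilities of triples by at most $n^{O(1)}$. Therefore, under the conditional law $P_{\mathcal E}$,
$$H(W|MB)\ge nR-o(n),\quad H(WM|B)\ge n(R+R_I)-o(n),\quad I(W;MB)=o(n).\tag{7}$$

**Lemma 2.** *For each $g$ in a set of size at most $2^\Lambda$, let $\mathcal F_g$ be a fixed family of at most $2^{cn}$ subsets of $\mathcal S^n$. With probability at least $1-2^{-n}$ over $B$, the following holds for every $g$. After deleting at most $\Lambda+n$ indices $m$, each $A\in\mathcal F_g$ contains $s^n(m)$ for at most $11LP_S^n(A)+cn+1$ remaining indices.*

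*Proof:* Let $k(A)=\lceil4eLP_S^n(A)+cn+1\rceil$. While some $A\in\mathcal F_g$ contains $k(A)$ remaining codewords, delete $k(A)$ of them. When the process stops, the stated bound holds for every $A$.

For given $A_1,\dots,A_j$, the probability that there are disjoint groups of $k(A_i)$ indices with codewords in $A_i$ is at most
$$\prod_i\binom L{k(A_i)}P_S^n(A_i)^{k(A_i)}\le\prod_i4^{-k(A_i)}.$$
If $\sum_ik(A_i)>\Lambda+n$, this is at most $2^{-\Lambda-n}2^{-j(cn+1)}$. Summing over the sequences of sets, over $j\ge1$ and over $g$ gives at most $2^{-n}$. $\square$

Call a function $\Gamma$ of $(B,W)$ *short* if it takes at most $2^\Lambda$ values, where $\Lambda/L$ is exponentially small in $n$.

**Lemma 3.** *Let $\mathcal E$ be a class and let $\Gamma$ be short. Under $P_{\mathcal E}$,*
$$D(P_{S^n|\Gamma}\|P_S^n\,|\,P_\Gamma)=o(n).$$
*Moreover, there is an i.i.d. sequence $\tilde S^n$ independent of $\Gamma$, with channel output $\tilde Y^n$ for the input $(X^n,\tilde S^n)$, such that replacing $(S^n,Y^n)$ by $(\tilde S^n,\tilde Y^n)$ changes every entropy or mutual information involving their sub-blocks by $o(n)$.*

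*Proof:* Let $A_\gamma=\{s^n:P_{\mathcal E}(s^n|\gamma)>2^{\sqrt n}P_S^n(s^n)\}$. Then $P_S^n(A_\gamma)\le2^{-\sqrt n}$. These sets are defined by a probability law and do not depend on the realization of $B$. Under $\Pr$, the index $M$ is uniform and independent of $(B,W)$. Lemma 2 therefore gives
$$\Pr\{S^n\in A_\Gamma\}\le2^{-n}+(\Lambda+n+1)/L+11\cdot2^{-\sqrt n}.$$
This still vanishes after division by $\Pr(\mathcal E)$. The log-likelihood ratio is at most $\sqrt n$ outside $A_\Gamma$ and at most $O(n)$ everywhere. This proves the divergence bound.

Marton's inequality [17] states that a law $\mu$ can be coupled to $P_S^n$ with expected Hamming distance at most $\sqrt{nD(\mu\|P_S^n)}$. Apply it for each $\gamma$ to obtain $\tilde S^n$. Generate $Y^n$ and $\tilde Y^n$ from the same channel noise, so that they agree wherever the states agree. The expected number of disagreements is $o(n)$. Fano's inequality, applied letter by letter, gives the last claim. $\square$

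The next lemma compresses a decoder by random sampling, in the manner of Maurey's method [18] and channel resolvability [13].

**Lemma 4.** *Let $\Xi$ be a set of pairs $\xi=(x^t,s^t)$ with $t\le n$, let $q$ be a pmf on $\mathcal Y^t$, and let $K\ge1$. Suppose that, uniformly over $\xi\in\Xi$, the output satisfies $P(Y^t|\xi)\le Kq(Y^t)$ with probability $1-o(1)$. Put $\phi_\xi(y)=P(y|\xi)/q(y)$ where this ratio is defined and at most $K$, and $\phi_\xi(y)=0$ elsewhere. For any decoding sets $\mathcal D_1,\dots,\mathcal D_{2^{nR}}$ there are $N=n^3K$ points $y_1,\dots,y_N$ such that*
$$\max_{w,\ \xi\in\Xi}\Big|P(\mathcal D_w|\xi)-\frac1N\sum_{j:\,y_j\in\mathcal D_w}\phi_\xi(y_j)\Big|=o(1),\tag{8}$$
*uniformly over the decoder.*

*Proof:* Draw the points independently from $q$. The variable $\phi_\xi(y_j)1\{y_j\in\mathcal D_w\}$ lies in $[0,K]$, has variance at most $K$, and has mean within $o(1)$ of $P(\mathcal D_w|\xi)$. By Bernstein's inequality, the average deviates from its mean by more than $n^{-1/2}$ with probability at most $2e^{-3n^2/8}$. There are only $2^{O(n)}$ pairs $(w,\xi)$. $\square$

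We call these points, each labeled by its decoded message, a *sketch* of the decoder. A sketch takes $O(n^4K)$ bits to describe.

## Appendix B: Converse for Proposition 4.1

Suppose that $R>C_U$, and take $\delta$ with $\rho=C_{SR}+\delta<R_I$. Let $G$ be the set of relay words used with codebook $B$. It can be described in $O(n2^{n\rho})$ bits, so it is short.

Let $\mathcal E$ consist of the good triples with the most probable joint type $P_n$. Block quantities below are evaluated under $P_{\mathcal E}$, and single-letter quantities under $P_nP_{Y|XS}$.

*The first two terms of (2).* By (7) and Fano's inequality,
$$nR\le I(W;Y^n|MB)+o(n)\le nI(X;Y|S)+o(n).\tag{9}$$
Lemma 3 gives $H(S^n|G)\ge nH(S)-o(n)$. Hence
$$\begin{aligned}0\le H(X_R^n|S^nG)&=H(X_R^n|G)+H(S^n|X_R^nG)-H(S^n|G)\\&\le n[\rho-I(X_R;S)]+o(n).\end{aligned}\tag{10}$$
Since $(S^n,G)$ is a function of $(M,B)$,
$$\begin{aligned}nR&\le H(X_R^n|MB)+I(W;Y^n|X_R^nMB)+o(n)\\&\le n[\rho-I(X_R;S)+I(X_{SD};Y|X_RS)]+o(n).\end{aligned}\tag{11}$$

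*The last two terms of (2).* Put $\kappa=\min\{I(XS;Y),\ \rho+I(X_{SD}S;Y|X_R)\}$. We claim that, for small $\delta$ and all large $n$,
$$R+R_I<\kappa+4\delta.\tag{12}$$
Suppose that (12) fails along a subsequence. Let $\Xi$ consist of the pairs of type $P_n$ whose relay word belongs to $G$. Let
$$q=\frac12P_Y^n+\frac1{2|G|}\sum_{x_R^n\in G}P_{Y|X_R}^n(\cdot|x_R^n).$$
Both $\Xi$ and $q$ are determined by $G$.

For $\xi\in\Xi$, consider the log-likelihood ratios of $P(\cdot|\xi)$ against $P_Y^n$ and against $P^n_{Y|X_R}(\cdot|x_R^n)$. Their means are $nI(XS;Y)$ and $nI(X_{SD}S;Y|X_R)$. Each is a sum of independent terms of magnitude $O(\log n)$. By Chebyshev's inequality, Lemma 4 applies with $K=2^{n(\kappa+\delta)}$. Fix a sketch for each $B$.

Let $\mu_g$ be the law of $Y^n$ given $G=g$ under $P_{\mathcal E}$. Call $w$ *regular* if $\mathcal D_w$ contains at most $N2^{-n(R-\delta)}$ sketch points and $\mu_G(\mathcal D_w)\le2^{-n(R-\delta)}$. The decoding sets are disjoint, so for each $B$ at most a fraction $2\cdot2^{-n\delta}$ of the messages are irregular. Thus $W$ is regular with $P_{\mathcal E}$-probability $1-o(1)$.

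Let $V$ be the list of sketch points in $\mathcal D_W$ if $W$ is regular, and a dummy symbol otherwise. It takes $O(n+n^42^{n(\kappa-R+2\delta)})$ bits to describe. Since $\kappa-R+2\delta\le R_I-2\delta$, the pair $(G,V)$ is short.

For each non-dummy value $(g,v)$, select one pair $(B,w)$ that produces it, and call its decoding set $\mathcal D(g,v)$. By (8), $Y^n\in\mathcal D(G,V)$ with probability $1-o(1)$. On the other hand, $\mu_g(\mathcal D(g,v))\le2^{-n(R-\delta)}$. Data processing for divergence gives
$$I(V;Y^n|G)\ge n(R-\delta)-o(n).$$
Apply Lemma 3 with $\Gamma=(G,V)$. Since $H(X_R^n|G)\le n\rho$, implication (1) yields $R\le C_U+O(\delta)$. This contradicts $R>C_U$ for small $\delta$, and proves (12).

Take a limit point of $P_n$ as $n\to\infty$ and then $\delta\to0$. Its $S$-marginal is $P_S$, and (10) shows that it is feasible in (2). Inequalities (9), (11) and (12) give $R\le R_S$. $\square$

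## Appendix C: Converse for Proposition 4.2

Suppose that $R>C_U$, and take $\delta$ with $C_D+\delta<R_I$.

### Step 1: The time at which the relay's input reveals the interferer

Define the random variables
$$\alpha_t=-\log\Pr(X^t|B),\qquad\beta_t=-\log\Pr(X^t|M,B).$$
Then $\Pr(M|X^t,B)=2^{\alpha_t-\beta_t}/L$. Say that $M$ is *exposed* at time $t$ if this posterior probability is at least $2^{-n\delta}$. It is not exposed at time $0$.

For a causal relay, let $t+1$ be the first time of exposure, with $t=n$ if there is none. For a block relay, put $t=0$ if $M$ is exposed at time $n$, and $t=n$ otherwise.

By Lemma 1, with probability tending to one, $\alpha_i\le iC_{SR}+2n\delta$ for all $i$ in the causal case, and for $i\in\{0,n\}$ in the block case. Among good triples with this property, fix the most probable value of the joint type, of $t$, of $\alpha=\lfloor\alpha_t\rfloor$ and of $\beta=\lfloor\beta_t\rfloor$. There are polynomially many possibilities, so this defines a class $\mathcal E$. All information quantities below are evaluated under $P_{\mathcal E}$. By construction,
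$$\alpha\le tC_{SR}+2n\delta,\qquad2^{\alpha-\beta}\le2L2^{-n\delta}.\tag{13}$$

If $t<n$, then $M$ lies in a list of at most $2^{n\delta}$ indices determined by $(X^n,B)$. Also, $(X^n,M,B)$ determines $W$ on $\mathcal E$, because the error probability is below $\frac12$. Thus $H(WM|B)\le n(C_{SR}+2\delta)$, and (7) gives
$$R+R_I\le C_{SR}+2\delta+o(1).\tag{14}$$
If $t<n$ and the relay is causal, exposure at time $t+1$ also gives
$$\beta\le\beta_{t+1}\le\alpha_{t+1}-nR_I+n\delta\le(t+1)C_{SR}-nR_I+3n\delta.\tag{15}$$

### Step 2: Removing the codebook

Apply Lemma 4 with $\Xi$ the type class of $P_n$, $q=P_Y^n$ and $K=2^{n(C_D+\delta)}$. Its hypothesis follows from Chebyshev's inequality, as in Appendix B. Let $G$ be a sketch of the decoder used with $B$. Then $(G,W)$ is short.

For each value of $G$, select one decoder with that sketch. By (8), it has error probability $o(1)$ on $\mathcal E$. Hence, by (7) and Fano's inequality,
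$$I(W;Y^n|G)\ge nR-o(n).\tag{16}$$

We next show that conditioning on $G$ in place of $B$ does not significantly increase what $X^t$ reveals about the interference. For each $g$ and each prefix $x$ of length $t$, let
$$A_{g,x}=\{s^n:P_{\mathcal E}(s^n|g,x)>2^{\alpha-\beta+n\delta}P_S^n(s^n)\}.$$
Then $P_S^n(A_{g,x})\le2^{\beta-\alpha-n\delta}$.

For fixed $B$, at most $2^{\alpha+1}$ prefixes occur on $\mathcal E$. Every pair $(x,m)$ that occurs on $\mathcal E$ has $\Pr(x,m|B)\le2^{-\beta}/L$. Let $\Lambda$ be the description length of $G$. Lemma 2 with $\mathcal F_g=\{A_{g,x}\}_x$ gives
$$\Pr\{\mathcal E,\ S^n\in A_{G,X^t}\}\le2^{-n}+\frac{\Lambda+n}L+\frac{2^{\alpha+1-\beta}}L\big(11L2^{\beta-\alpha-n\delta}+O(n)\big).$$
By (13) this is exponentially small, and it remains so after division by $\Pr(\mathcal E)$. Bounding the log-likelihood ratio as in Lemma 3 gives
$$I(X^t;S^n|G)\le D(P_{S^n|GX^t}\|P_S^n\,|\,P_{GX^t})\le\alpha-\beta+n\delta+o(n).$$

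For fixed $(B,m)$, at most $2^{\beta+1}$ prefixes occur on $\mathcal E$. By (7),
$$I(X^t;W|S^nG)\le I(W;X^tMB)\le I(W;MB)+H(X^t|MB)\le\beta+o(n).\tag{17}$$
Adding the last two bounds and using (13),
$$I(X^t;WS^n|G)\le tC_{SR}+3n\delta+o(n).\tag{18}$$

Apply Lemma 3 with $\Gamma=(G,W)$, and drop the tildes. Now $S^n$ is i.i.d. and independent of $(G,W)$, while (16)–(18) still hold. If $t=n$, then (1) gives $R\le C_U+O(\delta)+o(1)$. So $t<n$ for small $\delta$ and large $n$.

### Step 3: Separating the two phases

Use subscripts $\mathrm a$ and $\mathrm b$ for the first $t$ and the last $n-t$ letters. Define
$$nr_1=I(W;Y_{\rm a}|S_{\rm b}G),\qquad nr_2=I(S_{\rm b};Y_{\rm a}|G).$$
Apply (1) with $V=(W,S_{\rm b})$ and use (18). This gives
$$r_1+r_2\le\tfrac tnC_U+O(\delta)+o(1).\tag{19}$$
Data processing and (17) give
$$nr_1\le I(W;X^tS_{\rm a}|S_{\rm b}G)=I(W;X^t|S^nG)\le\beta+o(n).\tag{20}$$

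Let $Q$ be uniform on $\{t+1,\dots,n\}$ and independent of everything else. Set $U_0=(Q,G,Y^{Q-1},S_{Q+1}^n)$, $U=W$ and $(X,S,Y)=(X_Q,S_Q,Y_Q)$. Then $S\sim P_S$, and $(U_0,U)-(X,S)-Y$ is a Markov chain. The Csiszár sum identity [12] gives
$$H(Y_{\rm b}|GY_{\rm a})-H(S_{\rm b}|GY_{\rm a})=(n-t)[H(Y|U_0)-H(S|U_0)].$$
The same identity holds with $W$ added to every conditioning. Consequently,
$$\begin{aligned}I(W;Y^n|G)&=nr_1+I(W;Y_{\rm b}|GY_{\rm a})-I(W;S_{\rm b}|GY_{\rm a})\\&=nr_1+(n-t)[I(U;Y|U_0)-I(U;S|U_0)].\end{aligned}$$
Since $H(Y_{\rm b}|GY_{\rm a})\le(n-t)H(Y)$, we also have
$$(n-t)[I(U_0;S)-I(U_0;Y)]\le H(S_{\rm b})-H(S_{\rm b}|GY_{\rm a})=nr_2.$$

Let $n\to\infty$ and then $\delta\to0$, along subsequences on which $t/n\to\tau$ and $r_1,r_2$ converge. From (14), (16), (19) and the definition of $F$,
$$R\le C_{SR}-R_I,\qquad r_1+r_2\le\tau C_U,\qquad R\le r_1+(1-\tau)F\Big(\frac{r_2}{1-\tau}\Big).\tag{21}$$
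The last term is read as zero if $\tau=1$.

### Step 4: Evaluating the bound

The first inequality in (21) shows that $R>C_U$ requires $R_I<C_{SR}-C_U$. This proves the first assertion of the proposition.

For a block relay, $\tau=r_1=r_2=0$. Hence (21) gives $R\le R_{(D,U)}$.

For a causal relay, (15) and (20) give $0\le r_1\le\tau C_{SR}-R_I$. If $\tau\ge\tau^*$, then $F(r)\le C_{GP}+r$ and $C_U\le C_{GP}$ imply
$$R\le\tau C_U+(1-\tau)C_{GP}\le\tau^*C_U+(1-\tau^*)C_{GP}=\tau^*C_{SR}-R_I+(1-\tau^*)F(0).$$

If $\tau<\tau^*$, then $\tau C_{SR}-R_I<\tau C_U$. Increase $r_2$ until $r_1+r_2=\tau C_U$. Then move rate from $r_2$ to $r_1$ until $r_1=\tau C_{SR}-R_I$. Neither change decreases the last bound in (21), because $F$ is nondecreasing with slope at most one. Hence
$$R\le\tau C_{SR}-R_I+(1-\tau)F(r(\tau)).$$

In both cases, combining with $R\le C_{SR}-R_I$ gives $R\le R_T$. $\square$

## Appendix D: Converse for Proposition 5.1 when $C_{SR}\ge2C_0$

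We show that, for every $R_I$,
$$R+R_I-(1-\tau)C_0\le\max\{\tau C_U+R_I,\ 2\tau C_0,\ \tau C_{SR}\}.\tag{22}$$
This holds for all $\tau\in(0,1]$ with a causal relay, and for $\tau=1$ with a block relay.

The proposition follows from (22). When $C_{SR}\ge2C_0$, the middle term can be dropped. Taking $\tau=1$ gives $R\le\max\{C_U,C_{SR}-R_I\}$. Together with $R\le C_0$, this proves (5), and it proves (6) when $\tau^*\ge1$. When $\tau^*<1$, taking $\tau=\tau^*$ gives (6).

To prove (22), let $t=\tau n$ and split sequences as in Appendix C. Write $u(w,m)=x^t(w,m)\oplus s^t(m)$. For fixed $B$ and $y_{\rm b}$, define
$$\mathcal D_w(y_{\rm b})=\{y_{\rm a}:(y_{\rm a},y_{\rm b})\in\mathcal D_w\},$$
$$E(y_{\rm b})=\{(w,m):P(\mathcal D_w(y_{\rm b})\,|\,u(w,m))\ge1-\epsilon_n\}.$$
We bound the size of $E(y_{\rm b})$ from both sides.

*Upper bound.* Apply Lemma 4 to the sets $\mathcal D_w(y_{\rm b})$, with $\Xi$ containing all inputs, $q$ uniform and $K=2^{tC_0+n\delta}$. The resulting sketch $g$ has description length $\Lambda=2^{tC_0+n\delta+o(n)}$.

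Let $\eta_n\to0$ bound the error in (8). Let $\mathcal T_w$ be the set of $u\in\{0,1\}^t$ for which the sketch's estimate of $P(\mathcal D_w(y_{\rm b})|u)$ is at least $1-\epsilon_n-\eta_n$. These sets depend only on $g$. If $(w,m)\in E(y_{\rm b})$, then $u(w,m)\in\mathcal T_w$. Every $u\in\mathcal T_w$ leads to $\mathcal D_w(y_{\rm b})$ with probability $1-o(1)$, so the sets $\mathcal T_w$ are disjoint.

Suppose that $|\mathcal T_w|\ge2^{t(1-\sigma)}$, where $0\le\sigma\le1$. Apply Mrs. Gerber's lemma and Fano's inequality to a uniform input on $\mathcal T_w$. They give $\log|\mathcal D_w(y_{\rm b})|\ge t(1-f(\sigma))-o(n)$. Since the decoding sets are disjoint,
$$\#\{w:|\mathcal T_w|\ge2^{t(1-\sigma)}\}\le2^{tf(\sigma)+o(n)},\tag{23}$$
uniformly in $\sigma$ and $g$.

Call $w$ *heavy* if $|\mathcal T_w|\ge2^{t(1-C_{SR})}$. Let $\mathcal T^g$ be the union of the sets $\mathcal T_w$ over the other messages. The function $f$ is concave with $0\le f(\sigma)\le\sigma$, so $f(\sigma)-\sigma$ is nonincreasing. Grouping the sizes $|\mathcal T_w|$ by powers of two and using (23),
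$$2^{-t}|\mathcal T^g|\le2^{t(C_U-C_{SR})+o(n)}.$$

Apply Lemma 2, over all sketches $g$ that can arise, to the family of sets $\{s^n:x\oplus s^t\in\mathcal T^g\}$ indexed by $x\in\{0,1\}^t$. For any $B$ satisfying its conclusion and any $y_{\rm b}$, the pairs in $E(y_{\rm b})$ fall into three groups.

1. *The message $w$ is heavy.* By (23), there are at most $L2^{tC_U+o(n)}$ such pairs.
2. *The index $m$ is deleted.* By (23) with $\sigma=1$, at most $2^{tC_0+o(n)}$ messages have nonempty $\mathcal T_w$. So there are at most $2^{2tC_0+n\delta+o(n)}$ such pairs.
3. *Neither holds.* Such a pair is determined by $(x^t(w,m),m)$, because the sets $\mathcal T_w$ are disjoint. By Lemmas 1 and 2, the number of such pairs is at most
$$2^{tC_{SR}+n\delta}\big(11L2^{t(C_U-C_{SR})+o(n)}+n+1\big).$$

Thus $\frac1n\log|E(y_{\rm b})|$ is at most the right side of (22) plus $\delta+o(1)$.

*Lower bound.* Given $(B,W,M)$, the outputs $Y_{\rm a}$ and $Y_{\rm b}$ are independent. Markov's inequality therefore gives $\Pr\{(W,M)\notin E(Y_{\rm b})\}\le\epsilon_n$. By the law of large numbers, $P(Y_{\rm b}|X_{\rm b}S_{\rm b})\le2^{-(n-t)h(p)+n\delta}$ with probability tending to one.

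For large $n$, some $B$ satisfying the conclusion of Lemma 2 must then have
$$\frac12\le\frac{2^{-(n-t)h(p)+n\delta}}{L2^{nR}}\sum_{y_{\rm b}}|E(y_{\rm b})|.$$
The sum has $2^{n-t}$ terms. Hence, for some $y_{\rm b}$,
$$\tfrac1n\log|E(y_{\rm b})|\ge R+R_I-(1-\tau)C_0-\delta-o(1).$$
Comparing the two bounds and letting $\delta\to0$ proves (22). $\square$
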